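# The exact price of measuring few responses per subject in response-free subsampling of longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cluster subsampling selects subjects and then measures all $m$ responses of each. We ask how many responses per subject are needed when every response has the same cost and the sampling fraction is small. For marginal generalized linear models with a $d$-dimensional target, we compare the smallest trace of the asymptotic covariance attainable with at most $k$ responses per subject with the unrestricted minimum. First, under compound symmetry with correlation $\rho\ge0$, the worst ratio for $k=2$ is exactly $(1+\rho)q/(q+\rho)$, where $q=\min(d,m-1)$. For a scalar target, two responses per subject therefore lose nothing, whereas whole clusters can lose a factor $m$. Second, if all partial correlations are nonnegative, the sharp bound for $k=2$ is $2-2/m$, and the worst case still tends to 2 whenever $2\le k=o(m)$. We also find the sharp bound for random-effects models with homoscedastic errors, and give a two-step estimator that is asymptotically normal under a pilot rate condition. As an application, we obtain an optimal incomplete stepped wedge design for any number of periods under exchangeable correlation, a problem previously solved for two periods.

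*Key words and phrases:* A-optimality, compound symmetry, longitudinal data, measurement constraints, stepped wedge design.

## 1. Introduction

In many longitudinal studies the covariates are recorded at every visit, while each response requires an assay or an expert reading. The investigator must then decide from the covariates which responses to buy. Shan, Wang and Wang (2026) derived optimal probabilities for this problem with the subject as the sampling unit, on the ground that within-subject correlation calls for sampling whole clusters.

Correlation does reward repeated measurement, since a subject effect cancels from a difference of two responses. It is less clear what a third response contributes that the same money could not buy from another subject. We show that, for a scalar target under compound symmetry with nonnegative correlation, it contributes nothing. We also determine how much it can contribute in more general settings.

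### 1.1 Related work

Response-free weighted and unweighted subsample estimators for generalized linear models (GLMs) are due to Zhang, Ning and Ruppert (2021) and Wang, Wang and Xiong (2024). For the estimating equations of Liang and Zeger (1986), Gao, Wang and Shao (2025) studied response-dependent cluster subsampling. Shan, Wang and Wang (2026) treated the response-free case, with low-dimensional (LD) and high-dimensional (HD) covariates.

Partial measurement of a correlated vector is an old idea. Yates (1940) analyzed incomplete blocks with random block effects, and Schwabe and Schmelter (2008) studied designs for random intercept models. Schaden and Ullmann (2020) optimized over all subsets of correlated outputs in multilevel Monte Carlo, and found numerically that small subsets lose little; see also Croci, Willcox and Wright (2023). These problems are governed by the theorem of Elfving (1952), in the multiresponse form of Dette and Holland-Letz (2009) and Sagnol (2011). We use that duality throughout. It characterizes the optimum of a given problem, but does not say how large the optimal subsets are.

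The closest exact result that we know is due to Hooper and Girling (2026). They minimized the variance of a treatment effect in a stepped wedge trial, with exchangeable correlation and a cost for each observed cluster-period. They solved the two-period case and conjectured the form of the solution for more periods. We know of no earlier sharp bound on the loss from small subsets that holds for all covariate distributions.

### 1.2 Our contributions

(1) We extend cluster subsampling to subsets of visits. The extension contains the four optimal-subsample estimators of Shan, Wang and Wang (2026) to first order. Theorem 1 gives the optimal probabilities and Theorem 2 justifies a two-step estimator. Theorem 3 reduces worst-case efficiency to a comparison of two norms.

(2) Our main result, Theorem 4, gives the exact price of using at most two responses per subject under compound symmetry, for every $\rho\in[0,1)$, $d$ and $m$. For $d=1$ there is no loss, and the optimal rule for a given estimating function has a closed form. Theorems 5 and 6 give sharp bounds for nonnegative partial correlations and for random-effects models.

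(3) Theorem 7 uses the main result to solve the design problem of Hooper and Girling (2026) for every number of periods.

### 1.3 Organization

Section 2 develops within-cluster subsampling. Section 3 presents the efficiency bounds, and Section 4 applies them to stepped wedge trials. Section 5 concludes. All proofs are in the Supplementary Material, which follows the references.

## 2. Optimal response-free within-cluster subsampling

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i=(x_{i1},\dots,x_{im})^{\rm T}\in\mathbb R^{m\times p}$, $Y_i\in\mathbb R^m$ and $m\ge2$. Assume
$$E(Y_i\mid X_i)=\mu_i(\beta_0),\qquad {\rm cov}(Y_i\mid X_i)=A_i^{1/2}(\beta_0)\,\Pi\,A_i^{1/2}(\beta_0).$$
Here $\mu_i(\beta)$ has entries $\dot\psi(x_{ij}^{\rm T}\beta)$, the diagonal matrix $A_i(\beta)$ has entries $\ddot\psi(x_{ij}^{\rm T}\beta)>0$, and $\Pi$ is a fixed positive-definite correlation matrix. Write
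$$\varepsilon_i(\beta)=A_i^{-1/2}(\beta)\{Y_i-\mu_i(\beta)\},\qquad \|G\|_\Pi=\{{\rm tr}(G^{\rm T}\Pi G)\}^{1/2}.$$
The target is $\theta_0=D\beta_0$, where $D\in\mathbb R^{d\times p}$ has rank $d$. The budget $b$ is the expected number of measured *responses*, so $r$ whole clusters cost $b=mr$.

### 2.1 Optimal within-cluster probabilities

Call a bounded function $G(X)\in\mathbb R^{m\times d}$ *admissible* if
$$E\{G(X)^{\rm T}A^{1/2}(\beta_0)X\}=D. \tag{2.1}$$
Then $G^{\rm T}\varepsilon(\beta_0)$ is a full-data influence function for $\theta_0$. We assume that an admissible function exists.

A *scheme* has two parts, both indexed by the nonempty sets $S\subseteq\{1,\dots,m\}$.

- The first is a family of bounded intensities $f_S(X)\ge0$ with $E\sum_S|S|f_S=1$. Independently across subjects, the measured set $S_i$ equals $S$ with probability $\pi_{iS}=bf_S(X_i)/n$, and is empty with the remaining probability. These probabilities are valid when $b/n$ is small.
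- The second is a split $G=\sum_SG_S$ of an admissible function. Each $G_S$ vanishes outside the rows in $S$, and vanishes entirely where $f_S=0$.

The statistic $n^{-1}\sum_{i:S_i\ne\emptyset}\pi_{iS_i}^{-1}G_{S_i}(X_i)^{\rm T}\varepsilon_i(\beta_0)$ uses only measured responses. It has mean zero and covariance $V/b$, where
$$V=E\sum_S G_S^{\rm T}\Pi G_S/f_S\qquad(0/0=0).$$

The estimators of Shan, Wang and Wang (2026) correspond to schemes that use only $S=\{1,\dots,m\}$. In their notation, the weighted and unweighted LD estimators have
$$G=R^{-1}A^{1/2}X\Phi^{-1}D^{\rm T},\qquad G=h^DR^{-1}A^{1/2}X(\Gamma^D)^{-1}D^{\rm T},$$
respectively. The HD estimators replace $X$ by a decorrelated covariate $Z-UW$, and (2.1) then includes orthogonality to the nuisance parameter.

For $1\le k\le m$, define a norm on $\mathbb R^{m\times d}$ by
$$N_k(G)=\min\Big\{\sum_{|S|\le k}|S|^{1/2}\|G_S\|_\Pi:\ \sum_{|S|\le k}G_S=G,\ \ G_S\text{ supported on the rows in }S\Big\}. \tag{2.2}$$

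**Theorem 1.** *Fix an admissible $G$. Among schemes for $G$ that measure at most $k$ responses per subject, the minimum of ${\rm tr}(V)$ is $\{EN_k(G)\}^2$. It is attained by a minimizing split in (2.2), with*
$$f_S=\frac{\|G_S\|_\Pi}{|S|^{1/2}\,EN_k(G)}.$$

**Remark 1.** This is Elfving's allocation argument in the present setting. If only whole clusters are allowed, the same argument gives $m(E\|G\|_\Pi)^2$, the optimal value for the weighted estimators of Shan, Wang and Wang (2026).

### 2.2 Two-step estimator

(i) In the first step, a pilot sample independent of the pool gives estimates $\tilde\beta$, $\tilde G(\cdot)$ and a positive-definite $\tilde\Pi$.

(ii) In the second step, solve (2.2) for each $\tilde G(X_i)$, with $\tilde\Pi$ in place of $\Pi$. Denote the split by $\tilde G_{iS}$ and its value by $\tilde N_i$. Draw $S_i$ with probabilities
$$\tilde\pi_{iS}=\frac{b\,\|\tilde G_{iS}\|_{\tilde\Pi}}{|S|^{1/2}\sum_{l=1}^n\tilde N_l},$$
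and compute
$$\hat\theta=D\tilde\beta+\frac1n\sum_{i:S_i\neq\emptyset}\frac{\tilde G_{iS_i}^{\rm T}\varepsilon_i(\tilde\beta)}{\tilde\pi_{iS_i}},\qquad 
\hat V=\frac b{n^2}\sum_{i,S}\frac{\tilde G_{iS}^{\rm T}\tilde\Pi\tilde G_{iS}}{\tilde\pi_{iS}}.$$

In the following conditions $m$, $d$ and $c_0$ are fixed, while $p$ may grow. The expectation $E_X$ holds the pilot fixed.

(A.1) The function $\psi$ is three times continuously differentiable. The quantities $\|x_{ij}\|_\infty$, $|x_{ij}^{\rm T}\beta_0|$ and $E(\|\varepsilon_i(\beta_0)\|^4\mid X_i)$ are at most $c_0$.

(A.2) The function $G$ is admissible, $\|G(X)\|_F\le c_0$ and $\lambda_{\min}\{E(G^{\rm T}G)\}\ge1/c_0$.

(A.3) Let $\delta_\beta^2=E_X\|X(\tilde\beta-\beta_0)\|^2$ and $\delta_G^2=E_X\|\tilde G-G\|_F^2$. Each of $\|\tilde\Pi-\Pi\|_F$, $\|\tilde\beta-\beta_0\|_1$, $\sup_X\|\tilde G-G\|_F$ and $b^{1/2}\delta_\beta(\delta_\beta+\delta_G)$ is $o_P(1)$.

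(A.4) The budget satisfies $b\to\infty$ and $b/n\to0$.

Assumption (A.3) is the usual product-rate condition. For fixed $p$, it holds for parametric-rate estimates from $r^{\rm p}$ pilot clusters with $b^{1/2}\ll r^{\rm p}\ll b$, so the pilot cost is negligible. In the HD-scenario, it is the requirement placed on the Lasso pilots. Assumption (A.4) ensures that the supply of subjects does not constrain the design.

**Theorem 2.** *Under Assumptions (A.1)–(A.4), $\max_i\sum_S\tilde\pi_{iS}<1$ with probability tending to one, and*
$$\hat V^{-1/2}\sqrt b\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_d),\qquad {\rm tr}(\hat V)=\{EN_k(G)\}^2+o_P(1).$$

## 3. The number of responses needed per subject

Optimizing also over admissible $G$, define
$$v_k=\inf_G\{EN_k(G)\}^2,\qquad v_{\rm cl}=\inf_G m(E\|G\|_\Pi)^2.$$
Thus $v_m$ is the optimum over all schemes, and $v_{\rm cl}$ is the optimum over whole-cluster schemes.

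Let $K_S$ be the $m\times m$ matrix with block $(\Pi_{SS})^{-1}$ on $S\times S$ and zeros elsewhere. Put $J_S(T)={\rm tr}(T^{\rm T}K_ST)$. The unit ball of $N_k$ is the convex hull of one ellipsoid for each $S$ with $|S|\le k$, so its dual norm satisfies
$$N_k^*(T)^2=\max_{|S|\le k}J_S(T)/|S|.$$
We define the *price* of the restriction to $k$ responses as
$$C_k(\Pi,d)=\max_{G\ne0}\frac{N_k(G)^2}{N_m(G)^2}=\max_{T\ne0}\frac{N_m^*(T)^2}{N_k^*(T)^2}, \tag{3.1}$$
where $G,T\in\mathbb R^{m\times d}$. The two maxima agree by duality.

**Theorem 3.** *In every model, $v_k\le C_k(\Pi,d)\,v_m$ and $v_{\rm cl}\le m\,v_m$. For every $\Pi$, $d$ and $k$, each of these bounds is attained in some linear model with bounded covariates.*

### 3.1 Compound symmetry

**Theorem 4.** *Let $\Pi=(1-\rho)I_m+\rho\mathbf 1\mathbf 1^{\rm T}$ with $0\le\rho<1$, and let $q=\min(d,m-1)$. Then*
$$C_2(\Pi,d)=\frac{(1+\rho)\,q}{q+\rho}.$$
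*In particular, if $d=1$, then $N_2=N_m$. Hence $v_2=v_m$ for every cluster size, covariate distribution and function $\psi$, with any number of nuisance parameters.*

**Remark 2.** The formula connects two classical quantities. For $m>d$ and $\rho\uparrow1$, it tends to $2d/(d+1)$. By the theorem of Jung (1901), this is the largest squared ratio of the circumradius to half the diameter of a set in $\mathbb R^d$. Our proof for $d\ge2$ borrows the averaging step of the usual proof of that theorem. For $d\ge m-1$, the reciprocal is the efficiency of the all-pairs block design with recovery of inter-block information (Yates, 1940). Theorem 4 shows that no regression problem is less favorable to pairs.

For a scalar target the optimal split is explicit. Given a nonzero $g\in\mathbb R^m$, let $g_+$ and $g_-$ be the sums of its positive and negative parts. Since $N_2(-g)=N_2(g)$, we may assume $g_+\ge g_-$. Put
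$$g_*=\min\{g_+,\ (\rho+\sqrt{1-\rho^2})\,g_-\},$$
and let $e_j$ denote the $j$-th unit vector.

**Corollary 1.** *Under the assumptions of Theorem 4 with $d=1$,*
$$N_m(g)=N_2(g)=g_+-g_*+\{2(g_*^2+g_-^2-2\rho g_*g_-)\}^{1/2}. \tag{3.2}$$
*A minimizing split is*
$$G_{\{j\}}=\frac{g_j}{g_+}(g_+-g_*)e_j\quad(g_j>0),\qquad 
G_{\{j,l\}}=\frac{g_j|g_l|}{g_+g_-}(g_*e_j-g_-e_l)\quad(g_j>0>g_l).$$
*The resulting scheme has variance no larger than that of any whole-cluster scheme with the same $G$. The improvement is strict if $G(X)$ has at least three distinct entries with positive probability.*

The rule draws one visit with a positive coefficient, in proportion to that coefficient. It may add one visit with a negative coefficient, drawn in the same way. For a scalar target and this correlation structure, the comparison applies to each of the four estimators of Shan, Wang and Wang (2026).

**Remark 3.** Their linear simulations use $m=3$ and $\rho=0.8$. At these values, the optimal whole-cluster variance is 2.6 times ours if $G(X)\propto(1,1,1)^{\rm T}$, and 1.5 times ours if $G(X)\propto(1,0,-1)^{\rm T}$. For a target of any dimension, the restriction to two responses costs at most $9/7$, whereas whole clusters can cost a factor 3.

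### 3.2 Nonnegative partial correlations

Let $\mathcal M_m$ be the set of positive-definite correlation matrices whose inverses have nonpositive off-diagonal entries. For Gaussian vectors this is the MTP$_2$ property (Karlin and Rinott, 1983). The class contains the compound symmetry and first-order autoregressive (AR) structures with $\rho\ge0$. It also contains the model of Diggle (1988) that combines a random intercept, exponential serial correlation and measurement error, at arbitrary distinct visit times (Section S6).

**Theorem 5.** *(i) For every $\Pi\in\mathcal M_m$, there is a probability distribution $(p_{jl})$ on pairs such that, in the Loewner ordering,*
$$\sum_{j<l}p_{jl}K_{\{j,l\}}\ \ge\ \frac{\Pi^{-1}}{m-1}. \tag{3.3}$$
*If the first column $v$ of $\Pi$ is positive, one may take*
$$p_{jl}=\frac{-(\Pi^{-1})_{jl}}{m-1}\Big(\frac{v_j}{v_l}+\frac{v_l}{v_j}-2\Pi_{jl}\Big).$$

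*(ii) For every $d$, $\ \max_{\Pi\in\mathcal M_m}C_2(\Pi,d)=2-2/m$.*

*(iii) For every $d$ and $k\le m'=2\lfloor m/2\rfloor$, $\ \sup_{\Pi\in\mathcal M_m}C_k(\Pi,d)\ge2-k/m'$. For $k=1$ the supremum is infinite.*

*(iv) For the AR structure $\Pi_{jl}=\rho^{|j-l|}$ with $0\le\rho<1$, and every $d$,*
$$1+\rho(1-2/m)\le C_2(\Pi,d)\le1+\rho(1-1/m).$$

**Remark 4.** Over $\mathcal M_m$, the second response reduces the worst-case price from infinity to less than 2. For large $m$, any further fixed reduction requires a positive fraction of the cluster. The probabilities in (i) are effective-resistance weights, as used in graph sparsification by Spielman and Srivastava (2011), and their normalization is the identity of Foster (1949).

### 3.3 Random effects

Let $\mathcal R_{m,s}$ contain the correlation matrices of the covariances $\sigma^2I_m+\Lambda\Lambda^{\rm T}$, where $\sigma>0$, $\Lambda\in\mathbb R^{m\times s}$ and $1\le s<m$.

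**Theorem 6.** *If $\Pi\in\mathcal R_{m,s}$ and $s<k\le m$, then*
$$C_k(\Pi,d)\le\frac{k(m-s)}{m(k-s)}.$$
*If $d\ge m-s$, the right side is the supremum of $C_k(\Pi,d)$ over $\mathcal R_{m,s}$, and the supremum is infinite for $k\le s$.*

The proof rests on a volume-sampling identity (Rodomanov and Kropotov, 2020). With a random intercept and a random slope, three responses lose less than a factor 3, while two can lose an arbitrary factor. Some condition on $\Pi$ is therefore necessary in Theorem 5.

## 4. Incomplete stepped wedge trials

In the model of Hooper and Girling (2026), a cluster follows a nondecreasing treatment sequence $z\in\{0,1\}^m$. Its outcome in period $t$ has mean $\beta_t+\theta z_t$ and, after scaling, variance one. Outcomes of one cluster have common correlation $\rho=\cos\phi$, where $0<\phi<\pi/2$, and clusters are independent.

A *pattern* is a treatment sequence together with a set of observed periods. A design assigns nonnegative real numbers of clusters to patterns, with $b$ observed cluster-periods in total. The aim is to minimize the variance of the best linear unbiased estimator of $\theta$.

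**Theorem 7.** *For every $m\ge2$, there is a unique solution $(\kappa,a_1,\dots,a_m)$, with $\pi/4\ge a_1>\dots>a_m>-\pi/4$, of*
$$\begin{aligned}
\sin a_t+\sin a_{m+1-t}&=\kappa&&(1\le t\le m),\\
a_t+a_{m+2-t}&=\phi&&(2\le t\le m),\\
a_1&=\min(\pi/4,\ a_m+\phi).
\end{aligned} \tag{4.1}$$
*The minimum variance is $2\kappa^2/b$.*

*Put $c_t=\cos a_t$, $w_1=1$ and $w_{t+1}=w_tc_{m+1-t}/c_{t+1}$. An optimal design uses $m+1$ patterns, with numbers of clusters proportional to the following weights. For each $t<m$, the pattern observed under control in period $t$ and under treatment in period $t+1$ has weight $w_t\sin\phi/(\sqrt2\,c_{t+1})$. The remaining two patterns are as follows.*

*(a) If $a_1=\pi/4$, they are a single treated observation in period 1 and a single control observation in period $m$. Each has weight 1.*

*(b) If $a_1<\pi/4$, they are an always-treated cluster and a never-treated cluster, both observed in periods 1 and $m$. Each has weight $\sin\phi/\{\sqrt2(c_1+c_m)\}$.*

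*There is a threshold $\rho_m\in[1/\sqrt2,\sqrt3/2]$ such that (a) holds for $\rho<\rho_m$ and (b) holds for $\rho>\rho_m$.*

**Remark 5.** The solution has the form conjectured by Hooper and Girling (2026): a staircase that acquires the two opposite corner cells at high correlation. For $m=2$ it recovers their threshold $\sqrt3/2$ and their variances $(1+\sqrt{1-\rho})^2/b$ and $4(1+\rho)^2(1-\rho)/b$. For $m=3$ the threshold solves $1+\cos\phi-\sin\phi=2(\sin2\phi-\cos2\phi)$, which gives $\rho_3\approx0.815$. In general, (4.1) is solved by a one-dimensional search in $\kappa$.

## 5. Concluding remarks

When responses are paid for individually and subjects are plentiful, within-subject correlation does not require whole clusters. Under compound symmetry with $\rho\ge0$, two responses per subject are exactly optimal for a scalar target. Under nonnegative partial correlations, they are within a factor 2 for every target.

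Several questions remain. First, a recruitment cost per subject or a sampling fraction that does not vanish would favor larger subsets, and our results do not cover these cases. Second, we have not determined the exact worst case over $\mathcal M_m$ for $2<k<m$. Third, the subsampling comparisons concern asymptotic variances, and finite-sample behavior has not been studied here.

## Supplementary Material

### S1. Proof of Theorem 1

By the Cauchy–Schwarz inequality and the constraint $E\sum_S|S|f_S=1$,
$${\rm tr}(V)=E\sum_S\frac{\|G_S\|_\Pi^2}{f_S}\ge\Big(E\sum_S|S|^{1/2}\|G_S\|_\Pi\Big)^2\ge\{EN_k(G)\}^2.$$
The stated choice gives equality in both steps. Its intensities are bounded because $G$ is bounded. The minimizers in (2.2) form a compact convex set, and taking the one of least Euclidean norm makes the split measurable. ∎

### S2. Proof of Theorem 2

Let $\bar N=n^{-1}\sum_i\tilde N_i$. By (A.2), (A.3) and equivalence of norms, $\max_i|\tilde N_i-N_k\{G(X_i)\}|=o_P(1)$. Hence $\bar N=EN_k(G)+o_P(1)$, and (A.2) keeps $EN_k(G)$ away from zero and infinity.

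For $\tilde\pi_{iS}>0$, put $H_{iS}=b\tilde G_{iS}/(n\tilde\pi_{iS})$, and put $H_{i\emptyset}=0$. With probability tending to one, for a constant $c$,
$$\sum_S\tilde\pi_{iS}\le\frac{b\tilde N_i}{n\bar N}\le\frac{cb}n<1,\qquad \|H_{iS}\|_{\tilde\Pi}=|S|^{1/2}\bar N\le c. \tag{S.1}$$
Since $\hat V=b^{-1}\sum_{i,S}\tilde\pi_{iS}H_{iS}^{\rm T}\tilde\Pi H_{iS}$ and $\sum_{i,S}|S|\tilde\pi_{iS}=b$, we have ${\rm tr}(\hat V)=\bar N^2$.

Also $\tilde G(X_i)=(n/b)\sum_S\tilde\pi_{iS}H_{iS}$. The Cauchy–Schwarz inequality and (S.1) give, for all $a\in\mathbb R^d$,
$$a^{\rm T}\hat Va\ge\frac1{cn}\sum_i\|\tilde G(X_i)a\|^2_{\tilde\Pi}.$$
By (A.2) and (A.3), $\lambda_{\min}(\hat V)$ is thus bounded away from zero with probability tending to one.

Write $\varepsilon_i(\tilde\beta)=B_i\varepsilon_i(\beta_0)+\Delta_i$, where $B_i=A_i^{-1/2}(\tilde\beta)A_i^{1/2}(\beta_0)$. By (A.1) and (A.3), $\max_i\|B_i-I_m\|_F=o_P(1)$. Taylor expansion gives, uniformly in the covariates,
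$$\Delta_i=-A_i^{1/2}(\beta_0)X_i(\tilde\beta-\beta_0)+O\{\|X_i(\tilde\beta-\beta_0)\|^2\}.$$

Given the pilot and all covariates, $b^{-1}\sum_iH_{iS_i}^{\rm T}\Delta_i$ has mean $n^{-1}\sum_i\tilde G(X_i)^{\rm T}\Delta_i$. Its variance is $O_P(\delta_\beta^2/b)$ by (S.1). Given the pilot alone, that mean equals $E_X(\tilde G^{\rm T}\Delta)+O_P(\delta_\beta n^{-1/2})$. By (2.1),
$$E_X(\tilde G^{\rm T}\Delta)=-D(\tilde\beta-\beta_0)+O_P(\delta_\beta\delta_G+\delta_\beta^2).$$
Consequently,
$$\sqrt b\,(\hat\theta-\theta_0)=b^{-1/2}\sum_iH_{iS_i}^{\rm T}B_i\varepsilon_i(\beta_0)+o_P(1).$$
Given the pilot and the covariates, the normalized summands are independent and centered. Their covariances add to $\hat V+o_P(1)$, and their fourth moments add to $O_P(1/b)$. Lyapunov's theorem gives conditional convergence in probability, and bounded convergence removes the conditioning. ∎

### S3. Proof of Theorem 3

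The bounds follow from (3.1) and from $\|G\|_\Pi\le N_m(G)$, which is the triangle inequality.

For attainment, fix a nonzero $T\in\mathbb R^{m\times d}$. Consider the linear model with $p=d$, $D=I_d$ and $X=TO$, where $O$ is a uniformly random signed permutation matrix. Then $J_S(X)=J_S(T)$ for all $S$. Every admissible $G$ satisfies $E\,{\rm tr}(G^{\rm T}X)=d$, so duality gives
$$v_k\ge d^2/N_k^*(T)^2,\qquad v_{\rm cl}\ge md^2/J_{\{1,\dots,m\}}(T).$$

Let $S$ maximize $J_S(T)/|S|$ over all sets, and take $G=dK_SX/J_S(T)$. This function is admissible, because $E(O^{\rm T}MO)={\rm tr}(M)I_d/d$ for any $M$. It satisfies $N_m(G)\le|S|^{1/2}\|G\|_\Pi=d/N_m^*(T)$. Hence $v_m\le d^2/N_m^*(T)^2$.

A maximizer $T$ in (3.1) therefore attains the first bound. For the second, take $T=\Pi e_1a^{\rm T}$ with $\|a\|=1$. Then $J_{\{1,\dots,m\}}(T)=J_{\{1\}}(T)=1$, so $v_{\rm cl}\ge md^2$ and $v_m\le d^2$. ∎

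### S4. Proof of Theorem 4

Let $t_1,\dots,t_m\in\mathbb R^d$ be the rows of $T$. If $\rho=0$, then $J_S=\sum_{j\in S}\|t_j\|^2$ and the price is 1. Assume $\rho>0$.

For $|S|=\ell$, put $\omega_\ell=\ell\rho/\{1+(\ell-1)\rho\}$, which increases with $\ell$. Inverting $\Pi_{SS}$ gives two equivalent formulas, with sums over $S$:
$$(1-\rho)\frac{J_S}{\ell}=\frac1\ell\sum_j\|t_j\|^2-\omega_\ell\Big\|\frac1\ell\sum_jt_j\Big\|^2, \tag{S.2}$$
$$\{1+(\ell-1)\rho\}J_S=\sum_j\|t_j\|^2+\frac\rho{1-\rho}\sum_{j<l}\|t_j-t_l\|^2. \tag{S.3}$$
The condition $N_2^*(T)\le1$ reads
$$\|t_j\|\le1,\qquad \|t_j\|^2+\|t_l\|^2-2\rho\,t_j^{\rm T}t_l\le2(1-\rho^2)\quad(j\ne l). \tag{S.4}$$
The claimed constant is at least 1. For the upper bound, it therefore suffices to bound $J_S/\ell$ under (S.4) when $\ell\ge3$.

*Step 1: the case $d=1$.* Let $x$ and $y$ be the two extreme values of $\{t_j:j\in S\}$. Since $J_S$ is convex, it is at most its value at some vector with $i$ entries equal to $x$ and $j=\ell-i$ entries equal to $y$. Label the values so that $i\ge j$.

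If $j=0$ or $x=y$, then (S.3) gives $J_S\le\ell$. Otherwise put $u=(x-y)^2/(1-\rho)$. The pair condition in (S.4) becomes
$$x^2+y^2+\rho u\le2(1+\rho).$$
Since $x^2+y^2\ge(1-\rho)u/2$, it implies $u\le4$. By (S.3),
$$\begin{aligned}
\{1+(\ell-1)\rho\}J_S&\le(i-j)x^2+j(x^2+y^2+\rho u)+j(i-1)\rho u\\
&\le(i-j)+2j(1+\rho)+4j(i-1)\rho\\
&=\ell\{1+(\ell-1)\rho\}-\rho(i-j)(i-j-1).
\end{aligned}$$
The product $(i-j)(i-j-1)$ is nonnegative because $i-j$ is an integer. Hence $J_S\le\ell$.

*Step 2: the case $d\ge2$.* Put $L=\min(\ell,d+1)\ge3$, $\omega=\omega_L$ and $\nu=1-1/L$. Note that $\rho/\omega=1-\nu(1-\rho)$. Define $F$ by
$$(1-\rho)F=\max_\lambda\Big\{\sum_j\lambda_j\|t_j\|^2-\omega\Big\|\sum_j\lambda_jt_j\Big\|^2\Big\},$$
where $\lambda$ ranges over probability vectors on $S$. By (S.2) and $\omega\le\omega_\ell$, we have $J_S/\ell\le F$.

Once the mean $\bar t=\sum_j\lambda_jt_j$ is fixed, this is a linear program with $d+1$ equality constraints. We can thus choose a maximizer with at most $L$ positive entries, so that $\sum_j\lambda_j^2\ge1/L$. From now on, indices range over its support. Put
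$$\alpha_j=\|t_j\|^2,\qquad M=\|\bar t\|^2,\qquad \bar\alpha=\sum_j\lambda_j\alpha_j=(1-\rho)F+\omega M.$$
The first-order condition says that $\alpha_j-2\omega t_j^{\rm T}\bar t$ is constant on the support. Averaging identifies the constant:
$$\alpha_j-2\omega t_j^{\rm T}\bar t=\bar\alpha-2\omega M. \tag{S.5}$$

Multiply the pair inequality in (S.4) by $\lambda_l$ and sum over $l\ne j$. This gives
$$\alpha_j+\bar\alpha-2\rho t_j^{\rm T}\bar t-2(1-\rho)\lambda_j\alpha_j\le2(1-\rho^2)(1-\lambda_j).$$
Eliminate $t_j^{\rm T}\bar t$ by (S.5), use $\bar\alpha-\rho M=(1-\rho)(F+\nu\omega M)$, and divide by $1-\rho$. The result is
$$\nu(\alpha_j-\bar\alpha)+2(F+\nu\omega M)-2\lambda_j\alpha_j\le2(1+\rho)(1-\lambda_j).$$
Put $B_j=1+\rho-\alpha_j>0$ and $\bar B=\sum_j\lambda_jB_j$. The last inequality becomes
$$(\nu-2\lambda_j)B_j\ge Q,\qquad Q:=\nu\bar B+2(F+\nu\omega M)-2(1+\rho). \tag{S.6}$$

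We claim that $Q\le(\nu-2/L)\bar B$. If $Q\le0$, this holds because $L\ge3$. If $Q>0$, divide (S.6) by $B_j$, average with weights $\lambda_j$, and apply Jensen's inequality:
$$\nu-\frac2L\ge\nu-2\sum_j\lambda_j^2\ge Q\sum_j\frac{\lambda_j}{B_j}\ge\frac Q{\bar B}.$$
This proves the claim. Rearranging it yields
$$F+\nu\omega M\le1+\rho-\frac{\bar B}L=\nu(1+\rho)+\frac{(1-\rho)F+\omega M}L.$$
Since $\nu\ge1/L$, the terms in $M$ can be dropped. As $L-1\le q$,
$$F\le\frac{(1+\rho)(L-1)}{L-1+\rho}\le\frac{(1+\rho)q}{q+\rho}.$$

*Step 3: attainment.* Let $t_1,\dots,t_{q+1}$ be the vertices of a regular simplex centered at zero in $\mathbb R^q\subseteq\mathbb R^d$. Give them squared norm $R^2=(1-\rho^2)q/(q+\rho)$, and let the other rows be zero. Distinct vertices have inner product $-R^2/q$, so (S.4) holds. For $S=\{1,\dots,q+1\}$, formula (S.2) gives
$$J_S/|S|=R^2/(1-\rho)=(1+\rho)q/(q+\rho).\qquad∎$$

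### S5. Proof of Corollary 1

The stated pieces add to $g$, and their cost in (2.2) is the right side of (3.2). It remains to find $t$ with $N_2^*(t)\le1$ such that $g^{\rm T}t$ equals this cost. If $g_-=0$, take $t=\mathbf 1$.

Otherwise $g_-\le g_*\le(\rho+\sqrt{1-\rho^2})g_-$. Put
$$h=\{(g_*-\rho g_-)^2+(1-\rho^2)g_-^2\}^{1/2},\qquad x=\frac{\sqrt2(g_*-\rho g_-)}h,\qquad y=\frac{\sqrt2(\rho g_*-g_-)}h.$$
Then $|y|\le x\le1$, with $x=1$ if $g_*<g_+$. Also $x^2+y^2-2\rho xy=2(1-\rho^2)$. Set $t_j=x$ if $g_j\ge0$, and $t_j=y$ otherwise. Then (S.4) holds, and
$$g^{\rm T}t=xg_+-yg_-=g_+-g_*+\sqrt2\,h.$$
Together with Theorem 4, this proves (3.2).

The comparison with whole clusters follows from Remark 1 and $N_2(g)=N_m(g)\le\sqrt m\|g\|_\Pi$. Now suppose that $g$ has three distinct entries. If some entry is zero, then $N_m(g)\le\sqrt{m-1}\,\|g\|_\Pi$. If none is zero, two unequal entries have the same sign. Replacing both by their average preserves (3.2) and strictly decreases $\|g\|_\Pi$. In either case $N_2(g)<\sqrt m\|g\|_\Pi$. ∎

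### S6. Proof of Theorem 5

Write $\Theta=\Pi^{-1}$. We use a standard fact about a positive-definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative, and is entrywise positive if those entries are all negative. This follows from $\Theta^{-1}=c^{-1}\sum_{i\ge0}(I-\Theta/c)^i$ for large $c$.

*(i)* Suppose first that $v=\Pi e_1$ is positive. Put $c_{jl}=-\Theta_{jl}v_jv_l\ge0$ and $u_{jl}=e_j/v_j-e_l/v_l$. Then
$$\Theta=e_1e_1^{\rm T}+\sum_{j<l}c_{jl}u_{jl}u_{jl}^{\rm T}, \tag{S.7}$$
because the two sides have the same off-diagonal entries and both map $v$ to $e_1$.

Let $\eta_{jl}=c_{jl}\|u_{jl}\|_\Pi^2$, which equals $(m-1)p_{jl}$. Multiplying (S.7) by $\Pi$ and taking traces gives $\sum_{j<l}\eta_{jl}=m-1$.

By the Cauchy–Schwarz inequality, $K_{\{j,l\}}\ge u_{jl}u_{jl}^{\rm T}/\|u_{jl}\|_\Pi^2$. For pairs containing the first visit, $e_1^{\rm T}\Pi u_{1l}=0$, so that
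$$K_{\{1,l\}}=e_1e_1^{\rm T}+u_{1l}u_{1l}^{\rm T}/\|u_{1l}\|_\Pi^2.$$
It follows that
$$\sum_{j<l}\eta_{jl}K_{\{j,l\}}\ge\Theta+\Big(\sum_{l>1}\eta_{1l}-1\Big)e_1e_1^{\rm T}.$$
For $x=v-e_1$, we have $u_{1l}^{\rm T}x=-1$ and, by (S.7), $x^{\rm T}\Theta x=\sum_{j>1}c_{1j}$. The Cauchy–Schwarz inequality gives $\|u_{1l}\|_\Pi^2\ge1/\sum_{j>1}c_{1j}$. Hence $\sum_{l>1}\eta_{1l}\ge1$, which proves (3.3).

In general, subtract a small $\epsilon>0$ from every off-diagonal entry of $\Theta$, and rescale the inverse to a correlation matrix. The case just proved applies. Let $\epsilon\to0$ along a sequence on which the probabilities converge.

*(ii)* Deleting visit $h$ replaces $\Theta_{jl}$ by $\Theta_{jl}-\Theta_{jh}\Theta_{hl}/\Theta_{hh}$. Thus every principal submatrix of $\Pi$ inherits the sign condition. Applying (i) to $\Pi_{SS}$ gives $J_S(T)\le2(|S|-1)N_2^*(T)^2$ for $|S|\ge2$. Hence $C_2\le2-2/m$.

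For lower bounds it suffices to take $d=1$, since $T$ can be padded with zero columns. Let $\Pi_{1l}=2^{-1/2}$ and $\Pi_{jl}=1/2$ for distinct $j,l>1$. Then
$$t^{\rm T}\Theta t=t_1^2+2\sum_{l>1}(t_l-2^{-1/2}t_1)^2,$$
so $\Pi\in\mathcal M_m$. The vector $t=(0,1,\dots,1)^{\rm T}$ has $N_2^*(t)=1$ and $t^{\rm T}\Theta t=2(m-1)$.

*(iii)* Let $m$ be even, and let $t\in\{-1,1\}^m$ have sum zero. For $0<\epsilon<1$, take
$$\Theta=I_m-(1-\epsilon)(\mathbf 1\mathbf 1^{\rm T}-tt^{\rm T})/m.$$
Its off-diagonal entries are nonpositive. Its eigenvalues are $\epsilon$ on $\mathbf 1$, $2-\epsilon$ on $t$, and 1 otherwise. Its inverse has constant diagonal, so it can stand for $\Pi$ in the ratio (3.1).

Since $\Theta^{-1}\ge I_m-tt^{\rm T}/(2m)$, we have $J_S(t)/|S|\le\{1-|S|/(2m)\}^{-1}$. The full set gives $t^{\rm T}\Theta t/m=2-\epsilon$. Thus $C_k\ge(2-\epsilon)\{1-k/(2m)\}$, and we let $\epsilon\to0$. For odd $m$, append an uncorrelated visit at which $t$ is zero.

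For $k=1$, compound symmetry and $t=e_1-e_2$ give $C_1\ge1/(1-\rho)$, which is unbounded.

*(iv)* Assume $N_2^*(T)\le1$ and $|S|\ge2$. By the Markov property,
$$J_S=\frac{\|t_{\min S}\|^2+\|t_{\max S}\|^2}2+\sum\Big(J_{\{j,l\}}-\frac{\|t_j\|^2+\|t_l\|^2}2\Big),$$
where the sum is over consecutive elements $j,l$ of $S$. Since $\|t_j\|^2+\|t_l\|^2\ge(1-\rho)J_{\{j,l\}}$ and $J_{\{j,l\}}\le2$, each summand is at most $1+\rho$. Hence $J_S\le|S|+(|S|-1)\rho$.

Conversely, $t_j=(-1)^j\sqrt{1-\rho}$ has $N_2^*(t)=1$ and $J_{\{1,\dots,m\}}(t)=m+(m-2)\rho$. ∎

*Diggle's model belongs to $\mathcal M_m$.* Let $\rho_j$ be the correlation between visits $j$ and $j+1$ under exponential serial correlation, with $\rho_0=\rho_m=0$. The inverse $\Theta$ of this correlation matrix is tridiagonal, with nonpositive off-diagonal entries. Its row sums are $(1-\rho_{j-1}\rho_j)/\{(1+\rho_{j-1})(1+\rho_j)\}\ge0$.

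Adding $\tau I_m$ with $\tau>0$ changes the inverse to
$$\Theta'=\tau^{-1}\{I-(I+\tau\Theta)^{-1}\}=(I+\tau\Theta)^{-1}\Theta.$$
Both properties persist, because $(I+\tau\Theta)^{-1}$ is entrywise nonnegative. Adding a random intercept then subtracts from $\Theta'$ a nonnegative multiple of $(\Theta'\mathbf 1)(\Theta'\mathbf 1)^{\rm T}$, which keeps the off-diagonal entries nonpositive.

### S7. Proof of Theorem 6

The ratio (3.1) is unchanged by diagonal rescaling, so we may replace $\Pi$ by $\Sigma=\sigma^2I_m+\Lambda\Lambda^{\rm T}$. Fix a set $U$ with $|U|=\ell>k$. Let $(\lambda_i,u_i)$ be the eigenpairs of $\Sigma_{UU}$, with eigenvectors padded by zeros. Let $\mathcal E_k$ be the $k$-th elementary symmetric polynomial.

We have $\sum_{S\subseteq U,|S|=k}\det(\Sigma_{SS})=\mathcal E_k(\lambda)$. Differentiating this orthogonally invariant function with respect to $\Sigma_{UU}$ gives
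$$\sum_{S\subseteq U,\,|S|=k}\frac{\det(\Sigma_{SS})}{\mathcal E_k(\lambda)}K_S=\sum_{i=1}^\ell\frac{p_i}{\lambda_i}u_iu_i^{\rm T},\qquad p_i=\frac{\lambda_i\mathcal E_{k-1}(\lambda_{-i})}{\mathcal E_k(\lambda)}.$$
The $p_i$ lie in $[0,1]$ and add to $k$. They are ordered like the $\lambda_i$, because
$$p_i-p_j=(\lambda_i-\lambda_j)\,\mathcal E_{k-1}(\lambda_{-i,-j})/\mathcal E_k(\lambda).$$
The smallest eigenvalue $\sigma^2$ has multiplicity at least $\ell-s$. Hence $\min_ip_i\ge(k-s)/(\ell-s)$, and the displayed average of the $K_S$ dominates $(k-s)K_U/(\ell-s)$. It follows that
$$\frac{J_U(T)}\ell\le\frac{k(\ell-s)}{\ell(k-s)}N_k^*(T)^2.$$
The factor on the right increases with $\ell$ and equals 1 at $\ell=k$. This proves the upper bound.

For sharpness, let $\sigma=1$ and $\Lambda=cZ$, where every $s$ rows of $Z$ are linearly independent. Let the nonzero columns of $T$ form an orthonormal basis of $\ker(Z^{\rm T})$. As $c\to\infty$, $K_S$ tends to the orthogonal projection onto the vectors in $\ker(Z^{\rm T})$ that are supported on $S$. This space has dimension $\max(|S|-s,0)$, so $J_S(T)\to\max(|S|-s,0)$. Both remaining claims follow from (3.1). ∎

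### S8. Proof of Theorem 7

*Step 1: existence.* Put $h=\lfloor m/2\rfloor+1$ and $\kappa_0=2\sin(\phi/2)$. For $\kappa\ge\kappa_0$, set $a_h=\phi/2$ if $m$ is even, and $a_h=\arcsin(\kappa/2)$ if $m$ is odd. Define
$$a_t=\arcsin\{\kappa+\sin(a_{t+1}-\phi)\},\qquad t=h-1,\dots,1, \tag{S.8}$$
and put $a_t=\phi-a_{m+2-t}$ for $t>h$. For angles in $[-\pi/4,\pi/4]$, these definitions are equivalent to the first two lines of (4.1).

At $\kappa_0$ all angles equal $\phi/2<\pi/4$. As $\kappa$ grows, $a_1,\dots,a_h$ are continuous and nondecreasing, and $a_1$ is strictly increasing. Since $\sin a-\sin(a-\phi)\le\kappa_0$ for every $a$,
$$\sin a_t-\sin a_{t+1}\ge\kappa-\kappa_0\qquad(1\le t<m).$$
The recursion is therefore well defined until $a_1$ reaches $\pi/4$, at a unique value $\kappa_1(\phi)$. For $\kappa_0<\kappa\le\kappa_1$, we have $\pi/4\ge a_1>\dots>a_m=\phi-a_2>-\pi/4$.

The difference $a_1-a_m=a_1+a_2-\phi$ increases strictly from zero. If it is at most $\phi$ at $\kappa_1$, take $\kappa=\kappa_1$; this is case (a). Otherwise take the smaller $\kappa$ at which it equals $\phi$; this is case (b). In both cases (4.1) holds.

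*Step 2: lower bound.* Take any ordered solution of (4.1). Its angles $a_1,\dots,a_h$ are at least $\phi/2$, so $\kappa>0$.

Give a treated observation in period $t$ the angle $a_t$. Give a control observation the angle $-a_{m+1-t}$, which equals $a_{t+1}-\phi$ when $t<m$. Give an observation with angle $\alpha$ the value $\sqrt2\sin\alpha$. By (4.1), these values are the model means for suitable $\beta_1,\dots,\beta_m$ and $\theta=\sqrt2\kappa$. All of them lie in $[-1,1]$.

Along any treatment sequence, two angles differ by at most $\phi$. For two treated or two control periods, this follows from $a_1-a_m\le\phi$. For a control period $t$ and a treated period $t'>t$, the difference is $\phi-(a_{t+1}-a_{t'})\in[0,\phi]$. The identity
$$1-\rho^2-\sin^2\alpha-\sin^2\alpha'+2\rho\sin\alpha\sin\alpha'=\{\cos(\alpha-\alpha')-\rho\}\{\cos(\alpha+\alpha')+\rho\}$$
now shows that the value vector $x$ of every sequence satisfies (S.4). By Theorem 4 with $d=1$, $J_S(x)\le|S|$ for *every* set $S$ of periods.

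Consider a design with $n_P$ clusters on pattern $P$, whose observed set is $S_P$ and whose value vector is $x_P$. The best linear unbiased estimator, if it exists, has the form $\sum_Pg_P^{\rm T}\bar Y_P$. Here $\bar Y_P$ is the mean outcome vector of the pattern, and $g_P$ is supported on $S_P$. Unbiasedness and the Cauchy–Schwarz inequality give
$$\sqrt2\kappa=\sum_Pg_P^{\rm T}x_P\le\sum_P|S_P|^{1/2}\|g_P\|_\Pi\le\Big(b\sum_P\frac{\|g_P\|_\Pi^2}{n_P}\Big)^{1/2}. \tag{S.9}$$
The last sum is the variance of the estimator, which is therefore at least $2\kappa^2/b$.

*Step 3: attainment.* For two observations with angles $\alpha$ and $\alpha'=\alpha+\phi$, the coefficient vector $g=(-\cos\alpha',\cos\alpha)^{\rm T}$ satisfies
$$\|g\|_\Pi=\sin\phi,\qquad g^{\rm T}x=\sqrt2\sin\phi.$$
Positive multiples of such vectors give equality in the first inequality of (S.9).

On the $t$-th staircase pattern, use $w_t/c_{t+1}$ times this vector. The coefficients are $-w_t$ in period $t$ and $w_{t+1}$ in period $t+1$. Since $w_m=\prod_{t<m}c_{m+1-t}/c_{t+1}=1$, the staircase coefficients total $-1$ in period 1, $+1$ in period $m$, and zero in every other period.

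In case (a), use the coefficients $+1$ and $-1$ on the two single observations, whose values are $+1$ and $-1$. In case (b), each additional pattern has angle difference $\phi$, and we use $1/(c_1+c_m)$ times the vector above. The coefficients in periods $(1,m)$ are then $(c_m,-c_1)/(c_1+c_m)$ for the treated cluster and $(c_1,-c_m)/(c_1+c_m)$ for the control cluster.

In both cases every period total is zero, so the statistic has mean $\gamma\theta$ for a constant $\gamma$. Evaluating this mean at the values of Step 2 gives
$$\gamma\sqrt2\kappa=\sum_P|S_P|^{1/2}\|g_P\|_\Pi>0.$$
Dividing by $\gamma$ yields an unbiased estimator. The allocation $n_P\propto\|g_P\|_\Pi/|S_P|^{1/2}$, which is the one in the theorem, gives equality throughout (S.9).

The minimum variance now determines $\kappa$, and $\kappa$ determines the angles through Step 1. This proves uniqueness in (4.1).

*Step 4: the threshold.* For fixed $\kappa$, induction in (S.8) shows that each $a_{t+1}-\phi$ with $t<h$ is nonincreasing in $\phi$, and hence so is $a_1$. Thus $\kappa_1(\phi)$ is nondecreasing.

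Case (a) holds exactly when $a_1+a_2\le2\phi$ at $\kappa_1$, that is, when
$$\arcsin\{2^{-1/2}-\kappa_1(\phi)\}\le\phi-\pi/4.$$
The left side is nonincreasing in $\phi$ and the right side is increasing, so there is a single threshold. At $\kappa_1$ we have $a_1=\pi/4$ and $\phi/2\le a_2\le\pi/4$. The condition therefore holds for $\phi\ge\pi/4$ and fails for $\phi<\pi/6$. Hence $1/\sqrt2\le\rho_m\le\sqrt3/2$. ∎
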